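\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\I}{\mathbf{1}}
\title{Conformal inference for regression on non-compact manifolds:
the thin part determines the rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a response on a Riemannian manifold, Cholaquidis, Gamboa and Moreno give a
polynomial rate for the convergence of conformal sets to the oracle set when the
manifold is compact, and convergence with no rate when it is not. We determine how far
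the second result can be improved on complete manifolds of bounded curvature. Let
$T(v)$ be the volume of the set of points whose unit ball has volume at most $v$. A
uniform rate exists if and only if $T(v)$ is finite for some $v>0$, and a polynomial
rate exists if and only if $T$ decays polynomially at zero. For every surface, and for
a large class of manifolds of higher dimension, we compute the minimax rate from the
volumes of balls, up to constants (up to a logarithm in one borderline case). The rate
is attained by locally valid sets built from the heat kernel. Under the usual margin
exponent, a hyperbolic cusp makes a surface as hard as a three-dimensional space. On
Gabriel's horn every method converges arbitrarily slowly for some fixed distribution.
\end{abstract}

\section{Introduction}

Conformal prediction \cite{vovk} turns any score into a prediction set with guaranteed
coverage. The guarantee says nothing about the shape of the set. In regression the
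shape is judged against the oracle set, which is the region of highest conditional
density with the prescribed probability.

For a real response and a covariate in $\mathbb{R}^d$, Lei and Wasserman \cite{lw}
constructed locally valid sets that approach the oracle set at a minimax rate.
Multivariate responses are treated in \cite{izbicki}. Recently Ohn \cite{ohn} obtained
minimax rates for coverage and shape when the response lies in a compact box. These
works build on the theory of density level sets under a margin condition, see
\cite{rv}. Level sets on manifolds have been studied in \cite{jiang,cfm,bolon}.
Density estimation through the heat semigroup is developed in \cite{cgkpp}, for spaces
in which the volume of unit balls is bounded below.

\section{Conformal inference on non-compact manifolds}

Cholaquidis, Gamboa and Moreno \cite{cgm} carried the method of \cite{lw} over to a
response in an $\ell$-dimensional manifold $\M$. For compact $\M$, their Theorem 2 and
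Remark 1 bound the volume of the symmetric difference with the oracle set by
$n^{-1/((\ell+3)(d+2))}$, up to logarithms. For non-compact $\M$, the proof of their
Theorem 3 gives only that the probability of this symmetric difference is $o(1)$. They
point out that this conclusion is much weaker. We ask whether the loss is necessary.

One might expect that it is not. The oracle level is assumed to be bounded below, so
the oracle set has bounded volume and the tails of the density play no role. Indeed, on
$\mathbb{R}^\ell$ or on the cone of positive definite matrices the rate is polynomial.
But a non-compact manifold may have a thin part, where unit balls have very small
volume. There the density can be large and still produce almost no observations.

We show that, under bounded curvature, this is the only obstruction, and we measure it.
Theorem \ref{upper} is an upper bound for a locally valid set. Theorem \ref{lower}, our
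main result, is a lower bound for all methods. Both hold on every complete non-compact
manifold of bounded curvature, and for both losses used in \cite{cgm}. Corollary
\ref{dich} identifies the manifolds on which a rate exists, and Theorem \ref{surf}
gives the rate for all surfaces.

Two earlier works are close to ours in mechanism. Gadat, Klein and Marteau \cite{gkm}
study classification in $\mathbb{R}^d$ with a design density that is not bounded below.
Their rates balance the margin against the mass of the low-density region, and uniform
consistency fails without a tail condition. The balance in \eqref{crit} is of the same
type. Bertin and Klutchnikoff \cite{bk} estimate a density at one singular boundary
point of a Euclidean domain, and find that a deficit of local volume acts as extra
dimension. In our problem the density is bounded below where it matters, the space has
no singular point, and the loss is global.

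Our lower bound uses Assouad's method on a plateau near the level, as in \cite{at,rv}.
The new difficulty is that a thin part has no charts of uniform size, while the oracle
level must be controlled and the margin condition must hold at every value of the
covariate. In \cite{ohn} the level is kept fixed by exchanging density values between
antipodal bumps. We have no symmetry to use. Instead we construct, in every small ball,
a smooth function that is exactly uniformly distributed (Lemma \ref{coord}), and we
slide a bump along it.

\subsection{Oracle sets and losses in brief}

Fix $\alpha\in(0,1)$. Let $\aleph_n=\{(X_i,Y_i):i\le n\}$ and $(X_{n+1},Y_{n+1})$ be
i.i.d.\ with law $P$ on $[0,1]^d\times\M$. Let $\nu$ be the volume measure of $\M$ and
$p(y|x)$ the conditional density. The oracle set is
$\CC_P(x)=\{y:p(y|x)\ge t_x\}$, where $t_x$ satisfies $P(\CC_P(x)|x)=1-\alpha$. A
prediction set $\CC_n(x)\subset\M$ is any jointly measurable set-valued function of
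$\aleph_n$ and $x$. It may depend on $\M$.

\begin{definition}[\cite{lw}]
$\CC_n$ is \textbf{locally valid} for a partition $\{A_k\}$ of $[0,1]^d$ if
$\PP(Y_{n+1}\in\CC_n(X_{n+1})\,|\,X_{n+1}\in A_k)\ge1-\alpha$ for every $k$ and every
law that charges $A_k$.
\end{definition}

The losses used in \cite{cgm} in the compact and non-compact cases are, respectively,
\begin{align*}
\LL_n^{\max}&=\max_{i\le n}\nu\big(\CC_n(X_i)\triangle\CC_P(X_i)\big),\\
\LL_n^{\rm av}&=\PP\big(Y_{n+1}\in\CC_n(X_{n+1})\triangle\CC_P(X_{n+1})\,\big|\,\aleph_n\big).
\end{align*}
We write $\LL_n$ for either of them.

\begin{definition}
A rate $r_n\to0$ is \textbf{attainable} over a class $\mathcal{P}$ if
$\sup_{P\in\mathcal P}\PP(\LL_n>Ar_n)\to0$ for some $A$ and some sets $\CC_n$. It is the
\textbf{minimax rate} if, in addition,
$\inf_{\CC_n}\sup_{P\in\mathcal P}\PP(\LL_n\ge cr_n)\ge c$ for some $c>0$ and all large
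$n$.
\end{definition}

\section{Assumptions}

Let $\rho$ be the geodesic distance, $B(y,r)$ the open ball, and
$S^r=\{y:\rho(y,S)<r\}$. Fix $\gamma\in(0,1]$.

\begin{itemize}
\item[H0] $\M$ is a smooth, complete, connected, non-compact Riemannian manifold
without boundary, of dimension $\ell\ge2$, with sectional curvature
$|\sec|\le\Lambda$.
\item[H1] $X$ has a density $p_X$ on $[0,1]^d$, and $Y$ has a conditional density
$p(\cdot|x)$ with respect to $\nu$.
\item[H2] $0<b_1\le p_X\le b_2$.
\item[H3] $\|p(\cdot|x)-p(\cdot|x')\|_\infty\le L|x-x'|$.
\item[H4] For every $x$ we have $t_x\ge t_0>0$ and, for $0<u\le u_0$ and both signs,
\[
P\big(|p(Y|x)-t_x|<u\,\big|\,x\big)\le c_2u^\gamma,\qquad
P\big(0<\pm(p(Y|x)-t_x)<u\,\big|\,x\big)\ge c_1u^\gamma .
\]
\item[H5] $p(\cdot|x)$ is $\mathcal C^2$, and it is bounded by $L$ together with its
gradient and its Hessian.
\end{itemize}

Let $\mathcal P$ be the class of laws satisfying H1 to H5 with given positive
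constants. We may assume $u_0\le t_0/2$. Constants $c,C>0$ depend only on $\M$, $d$,
$\alpha$, $\gamma$, the constants above, and the exponent $\lambda$ of Theorem
\ref{upper}.

Hypotheses H1 to H5 are those of \cite{cgm}, with two changes. The bounds in H5 are
uniform, as a minimax statement requires, and the lower bound in H4 is imposed on each
side of the level. Both changes shrink the class, so our lower bounds apply under the
hypotheses of \cite{cgm}. Exponents $\gamma>1$ are incompatible with a Lipschitz
density that crosses its level, see \cite[Proposition 4.1]{rv}. No lower bound on the
injectivity radius is assumed.

The geometry enters through
\[
V(y,r)=\nu(B(y,r)),\qquad V^*(y,r)=\sup_{z\in B(y,1)}V(z,r),\qquad
T(v)=\nu\{y:V(y,1)\le v\}.
\]
We call $\M$ \textbf{collapsed} if $\inf_yV(y,1)=0$. For a function $W(y,r)$ that is
nondecreasing in $r$, put
\begin{equation}\label{crit}
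\begin{split}
D_n^W(\epsilon)&=\{y\in\M:\ n\,\epsilon^{d+2}\,W(y,\sqrt\epsilon)\le1\},\\
\epsilon_n[W]&=\sup\{\epsilon\in(0,1]:\ \nu(D_n^W(\epsilon))\ge\epsilon^\gamma\}.
\end{split}
\end{equation}
Informally, $D_n^V(\epsilon)$ is the region where a bump of height $\epsilon$ cannot be
detected, and $\epsilon^\gamma$ is the volume that H4 allows within $\epsilon$ of the
level. The sets $D_n^W(\epsilon)$ decrease as $\epsilon$ increases. We use the
following sequences, for $n\ge2$.
\begin{enumerate}
\item $\epsilon_n=\epsilon_n[V]$ and $\epsilon_n^*=\epsilon_n[V^*]$.
\item $\bar\epsilon_n=n^{-1/(d+2+\ell/2)}$, the Euclidean value. We always have
$c\bar\epsilon_n\le\epsilon_n^*\le\epsilon_n$, by \eqref{vol} and \eqref{stab} in the
Appendix.
\item $\delta_n=\max\{2\epsilon_n,(\log n/n)^{1/(d+2+\gamma)}\}$.
\item $w_n=1/\lceil(n/\log n)^{1/(d+2)}\rceil$, the mesh used in \cite{cgm}.
\end{enumerate}

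\section{Locally valid sets from the heat kernel}

Partition $[0,1]^d$ into cubes $A_k$ of side $w_n$ and center $x_k$, and split the
sample into two halves. Let $\KK_s(y,z)$ be the heat kernel of $\M$. Let $I_k$ be the
set of indices in the first half with $|X_i-x_k|\le\delta_n$, and put
\[
\hat p_k(y)=\frac1{|I_k|}\sum_{i\in I_k}\KK_{\delta_n}(y,Y_i)
\]
(zero if $I_k$ is empty). Suppose that $n_k$ points of the second half have
$X_i\in A_k$. Let $\hat t_k$ be the $\lfloor\alpha(n_k+1)\rfloor$-th smallest of their
scores $\hat p_k(Y_i)$, or $-\infty$ if this index is zero. Define
\[
\hat\CC_n(x)=\{y:\hat p_k(y)\ge\hat t_k\},\qquad x\in A_k .
\]
Given the first half and the cells of the other covariates, these scores are
exchangeable with the score of a new point in $A_k$. Hence $\hat\CC_n$ is locally valid
for $\{A_k\}$.

The heat kernel has mass one at every point. A kernel normalized by the $\ell$-th power
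of its bandwidth, as in \cite{cgm}, loses mass where the manifold is thinner than the
bandwidth. All proofs are given in the Appendix.

\begin{theorem}\label{upper}
Assume H0. For every $\lambda>0$ there are $A_\lambda,\delta_0>0$ such that, whenever
$\delta_n\le\delta_0$,
\[
\sup_{P\in\mathcal P}\PP\Big(\sup_{x\in[0,1]^d}
\nu\big(\hat\CC_n(x)\triangle\CC_P(x)\big)>A_\lambda\delta_n^\gamma\Big)\le n^{-\lambda}.
\]
\end{theorem}

Since $p\le L$, this bounds both losses. The proof uses only a lower bound on the Ricci
curvature.

\section{Lower bounds}

The next theorem applies to all prediction sets, valid or not. Its second part concerns
a single distribution, as do the statements of \cite{cgm}.

\begin{theorem}\label{lower}
Assume H0. There are constants in H2 to H5, and $c>0$, such that the following hold for
either loss.
\begin{enumerate}
\item[(a)] For all large $n$,
\[
\inf_{\CC_n}\ \sup_{P\in\mathcal P}\PP\big(\LL_n\ge c(\epsilon_n^*)^\gamma\big)\ge c .
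\]
\item[(b)] Suppose that $\epsilon_n^*/\bar\epsilon_n$ is unbounded. For every sequence
$(\CC_n)$ and every $a_n=o((\epsilon_n^*)^\gamma)$, there is one $P\in\mathcal P$ with
$\limsup_n\PP(\LL_n>a_n)\ge c$.
\end{enumerate}
\end{theorem}

The conclusions persist when the class is enlarged. From now on $\mathcal P$ is any
class of the form H1 to H5 that contains the one in Theorem \ref{lower}.

\begin{remark}\label{match}
If $V^*(y,r)\le CV(y,r)$ for all $y$ and all $r\le1$, then
$\epsilon_n^*\asymp\epsilon_n$ by \eqref{stab}. If $\ell>2\gamma$, then
$\delta_n=2\epsilon_n$ for large $n$, because $\epsilon_n\ge c\bar\epsilon_n$. Under
these two conditions, if $\epsilon_n\to0$, the minimax rate is $\epsilon_n^\gamma$ for
both losses, with no logarithmic factor.
\end{remark}

The existence of a rate is settled with no condition beyond H0.

\begin{corollary}\label{dich}
Assume H0.
\begin{enumerate}
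\item[(i)] Some rate is attainable if and only if $T(v)<\infty$ for some $v>0$.
Otherwise, for every sequence $(\CC_n)$ and every positive $a_n\to0$, there is one
$P\in\mathcal P$ with
\[
\limsup_n\ a_n^{-1}\,
\PP\big(Y_{n+1}\in\CC_n(X_{n+1})\triangle\CC_P(X_{n+1})\big)=\infty .
\]
\item[(ii)] The rate $n^{-a}$ is attainable for some $a>0$ if and only if
$T(v)=O(v^\theta)$ as $v\to0$ for some $\theta>0$.
\end{enumerate}
\end{corollary}

On a surface the function $T$ alone determines the rate.

\begin{theorem}\label{surf}
Assume H0 with $\ell=2$, and let
$\tau_n=\sup\{\epsilon\in(0,1]:T(n^{-1}\epsilon^{-d-5/2})\ge\epsilon^\gamma\}$. Then
\[
\epsilon_n\asymp\epsilon_n^*\asymp\max\{n^{-1/(d+3)},\tau_n\}.
\]
If $\M$ is collapsed, then $\tau_n\ge cn^{-1/(d+5/2+\gamma)}$, and the minimax rate is
$\epsilon_n^\gamma$ whenever $\epsilon_n\to0$. In particular, if
$T(v)\asymp v^\theta$ as $v\to0$ with $\theta>0$, the minimax rate is
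\[
n^{-\gamma/(d+2+\ell_{\rm eff}/2)},\qquad \ell_{\rm eff}=\max\{2,\,1+2\gamma/\theta\}.
\]
\end{theorem}

\begin{remark}
For $\gamma=1$ there is a gap in the possible rates. A surface that is not collapsed
has the two-dimensional rate $n^{-1/(d+3)}$, up to a factor $(\log n)^{1/(d+3)}$ in the
upper bound. On a collapsed surface no method beats the three-dimensional rate
$n^{-1/(d+7/2)}$.
\end{remark}

\section{Examples}

\subsection{Output on a horn}

Let $\M\subset\mathbb R^3$ be the surface
$\{(s,f(s)\cos\phi,f(s)\sin\phi):s\ge2\}$, closed at $s=2$ by a smooth cap. Its
curvature along the end is $-f''/(f(1+f'^2)^2)$. For the profiles below, $f$, $f'/f$
and $f''/f$ are bounded. So H0 holds, $V(y,1)\asymp f(s)$, and the area element is
comparable to $f(s)\,ds\,d\phi$. Corollary \ref{dich} and Theorem \ref{surf} give, for
$\gamma=1$:

\begin{center}
\begin{tabular}{lll}
\toprule
$f(s)$ & order of $T(v)$ as $v\to0$ & minimax rate\\
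\midrule
$1$ & $0$ & $n^{-1/(d+3)}$, up to a logarithm\\
$s^{-a}$, $0<a\le1$ & $\infty$ & no rate is attainable\\
$1/(s\log^2s)$ & $1/\log(1/v)$ & $1/\log n$\\
$s^{-a}$, $a>1$ & $v^{1-1/a}$ & $n^{-1/(d+5/2+a/(a-1))}$\\
$e^{-s}$ & $v$ & $n^{-1/(d+7/2)}$\\
\bottomrule
\end{tabular}
\end{center}

Thus on Gabriel's horn, $f(s)=1/s$, no method can replace the $o(1)$ of \cite{cgm} by a
rate, even with constants that depend on $P$. If $a>1$ and $a/(a-1)>4d+15/2$, the area
is finite and a polynomial rate exists. Yet, by Theorem \ref{lower}(b), every method
misses the rate $n^{-1/(5(d+2))}$, which \cite{cgm} gives for compact surfaces, at some
fixed $P$.

\subsection{Output in higher dimension}

If $\M$ is not collapsed, then $V(y,r)\asymp V^*(y,r)\asymp r^\ell$ by \eqref{vol}. For
$\ell\ge3$ the minimax rate is therefore $n^{-\gamma/(d+2+\ell/2)}$. This covers the
cone of positive definite matrices with the affine-invariant metric.

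In a cusp $ds^2+e^{-2s}\mathsf g_{\rm flat}$ of a hyperbolic manifold of finite volume,
$V(y,r)\asymp r\min(r,e^{-s})^{\ell-1}$. Hence $V^*\asymp V$, and \eqref{crit} gives
the effective dimension $\max\{\ell,1+2\gamma\}$. Hyperbolic cusps slow the rate only
on surfaces, and only for $\gamma>1/2$.

\section{Conclusions and future work}

Under bounded curvature, the non-compact result of \cite{cgm} can be upgraded to a
uniform rate exactly when the thin part has finite volume. Wherever our bounds match,
the two losses of \cite{cgm} have the same minimax rate, and local validity costs
nothing in rate.

Two gaps remain between our bounds. For $\ell\ge3$ we do not determine the exact rate
when $\epsilon_n$ and $\epsilon_n^*$ have different orders, although Corollary
\ref{dich} still applies. For non-collapsed surfaces with $\gamma=1$ a logarithmic
factor remains. Also, our estimator uses $\M$ and $\gamma$, and we have not studied
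adaptation to either.

\appendix
\section{Appendix}

We use standard comparison geometry, see \cite{petersen}. By the Bishop--Gromov
inequality,
\begin{equation}\label{bg}
V(y,r)\le Cr^\ell,\qquad V(y,R)\le C(R/r)^\ell V(y,r)\qquad(0<r\le R\le5).
\end{equation}
In particular $V(z,1)\le CV(y,1)$ when $\rho(y,z)\le4$. Given $y$ and $r\le1$, take $z$
with $\rho(y,z)=2$. The ball $B(y,r)$ lies in $B(z,2+r)\setminus B(z,2-r)$, and
Bishop--Gromov gives $V(z,2+r)\le(1+Cr)V(z,2-r)$. Hence $V(y,r)\le CrV(y,1)$.
Altogether, for $r\le1$,
\begin{equation}\label{vol}
c\,r^\ell V(y,1)\le V(y,r)\le V^*(y,r)\le C\min\{r^\ell,\ rV(y,1)\}.
\end{equation}
The function $V$ is continuous, since geodesic spheres are null sets. Finally, if
$W\le CW'$ with $C\ge1$, then $D_n^{W'}(\epsilon)\subset D_n^W(\epsilon/C)$, so
\begin{equation}\label{stab}
\epsilon_n[W]\ge\epsilon_n[W']/C .
\end{equation}

\subsection{Proof of Theorem \ref{upper}}

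Under a lower Ricci bound the heat kernel is positive, symmetric and of mass one
\cite{grig}. The associated operator $\KK_s$ is a contraction of $L^2$ and of
$L^\infty$. For $s\le1$, the bound of Li and Yau \cite{ly} reads
\[
\KK_s(y,z)\le C\big(V(y,\sqrt s)V(z,\sqrt s)\big)^{-1/2}e^{-\rho(y,z)^2/(5s)}.
\]
Bishop--Gromov gives $V(y,\sqrt s)\le Ce^{C\rho(y,z)/\sqrt s}V(z,\sqrt s)$, and
therefore
\begin{equation}\label{heat}
\KK_s(y,z)\le C/V(y,\sqrt s).
\end{equation}
If $f$ is as in H5, It\^o's formula gives $\KK_sf-f=\int_0^s\KK_r\Delta f\,dr$. Hence
$\|\KK_sf-f\|_\infty\le\ell Ls$.

Write $\delta=\delta_n$ and note that $w_n\le\delta\le\delta^\gamma$. Taking $\delta_0$
small forces $n$ to be large, so there are at most $n$ cells. By Chernoff's bound, with
probability at least $1-n^{-\lambda-1}$,
\begin{equation}\label{counts}
|I_k|\ge cn\delta^d\quad\text{and}\quad n_k\ge cnw_n^d\qquad\text{for all }k.
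\end{equation}
We condition on covariates that satisfy \eqref{counts}. Fix $k$, and write
$p=p(\cdot|x_k)$, $t=t_{x_k}$ and $m=|I_k|$. By H4,
\begin{equation}\label{margin}
\nu(|p-t|<u)\le Cu^\gamma\qquad(u\le u_0).
\end{equation}

\begin{lemma}\label{dens}
There is a constant $C_1\ge L\sqrt d$ such that, with probability at least
$1-n^{-\lambda-2}$, the function $q=\hat p_k$ satisfies
\begin{equation}\label{close}
|q-p|\le\tfrac12|p-t|+C_1\delta\quad\text{outside a set $N$ with }\nu(N)\le C_1\delta^\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar p=m^{-1}\sum_{i\in I_k}p(\cdot|X_i)$. Then
$\EE\hat p_k=\KK_\delta\bar p$ and $\|\KK_\delta\bar p-p\|_\infty\le(\ell+1)L\delta$.
Put
\[
\xi=\hat p_k-\KK_\delta\bar p,\quad \zeta=|p-t|+\delta,\quad
G=\M\setminus D_n^V(\delta),\quad Z=\|\I_G\,\xi/\zeta\|_{L^2(\nu)} .
\]
By \eqref{heat} and \eqref{counts}, $\KK_\delta(y,z)\le Cm\delta^2$ for $y\in G$ and
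all $z$. Hence $\EE\xi^2\le C\delta^2\KK_\delta\bar p$ on $G$. The function
$\KK_\delta\bar p$ is at most $L$ and has integral one. Splitting $\{|p-t|<u_0\}$ into
dyadic shells and using \eqref{margin}, we get
\[
\EE Z^2\le C\delta^2\Big(u_0^{-2}+\sum_{j\ge0}(2^j\delta)^{\gamma-2}\Big)\le C\delta^\gamma .
\]

By duality, $Z=\sup_f\sum_{i\in I_k}(\phi_f(Y_i)-\EE\phi_f(Y_i))$, where
$\phi_f=m^{-1}\KK_\delta(\I_Gf/\zeta)$ and $f$ runs over a countable dense subset of
the unit ball of $L^2(\nu)$. We have
\[
\sum_{i\in I_k}\operatorname{Var}\phi_f(Y_i)\le mL\|\phi_f\|_2^2\le\frac{L}{m\delta^2},
\]
\[
\|\phi_f\|_\infty\le\frac1{m\delta}\sup_z\Big(\int_G\KK_\delta(y,z)^2d\nu(y)\Big)^{1/2}
\le\frac{C}{\sqrt m}.
\]
We apply Talagrand's inequality for independent variables \cite{kr}. It states that
such a supremum, with total variance at most $\sigma^2$ and terms bounded by $b$,
exceeds $2\EE Z+C\sigma\sqrt s+Cbs$ with probability at most $e^{-s}$. Take
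$s=(\lambda+2)\log n$. The definition of $\delta_n$ gives
$m\delta^{2+\gamma}\ge c\log n$ and
$m\delta^\gamma\ge cn^{2/(d+2+\gamma)}\ge c\log^2n$. So $Z\le C\delta^{\gamma/2}$ with
the required probability.

Take $N=D_n^V(\delta)\cup\{y\in G:|\xi|>\zeta/2\}$. Since $\delta>\epsilon_n$, we have
$\nu(N)\le\delta^\gamma+4Z^2$.
\end{proof}

\begin{lemma}\label{level}
For every $C_2$ there is $C_3$ such that the following hold, with $u=C_3\delta$, for
$\delta$ small enough and every probability density $q$ that satisfies \eqref{close}.
\begin{enumerate}
\item[(i)] For all $x\in A_k$,
\[
P(q(Y)\ge t+u\,|\,x)\le1-\alpha-C_2\delta^\gamma,\qquad
P(q(Y)\ge t-u\,|\,x)\ge1-\alpha+C_2\delta^\gamma .
\]
\item[(ii)] If $|t'-t|\le u$, then $\nu(\{q\ge t'\}\triangle\{p\ge t\})\le Cu^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_3\ge4C_1$ and $4u\le u_0$. Outside $N$, the inequality $q\ge t+u$ implies
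$p\ge t+u/2$, and $p\ge t-u/2$ implies $q\ge t-u$. By H4, at $x=x_k$ the two
probabilities in (i) therefore lie below and above $1-\alpha$ by at least
$c_1(u/2)^\gamma-LC_1\delta^\gamma$. The sets $\{q\ge t\pm u\}$ have volume at most
$2/t_0$, because $\int q=1$. By H3, passing from $x_k$ to $x$ changes their
probabilities by at most $Cw_n\le C\delta^\gamma$. A large $C_3$ gives (i).

Outside $N$, if $|p-t|>3u$, then $q-t$ has the sign of $p-t$ and $|q-t|>u$. So the set
in (ii) lies in $N\cup\{|p-t|\le3u\}$, and \eqref{margin} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Condition also on a first half for which Lemma \ref{dens} holds. By Hoeffding's
inequality, with probability at least $1-n^{-\lambda-2}$, the proportions of the $n_k$
scores below $t-u$ and below $t+u$ are within $C\sqrt{\log n/n_k}\le Cw_n$ of their
means. Also $1/n_k\le Cw_n$. Take $C_2$ large in Lemma \ref{level}. Then fewer than
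$\alpha n_k-2$ scores are below $t-u$, and more than $\alpha n_k+2$ are below $t+u$.
Thus $|\hat t_k-t|\le u$, and part (ii) gives
$\nu(\hat\CC_n(x)\triangle\CC_P(x_k))\le C\delta^\gamma$ for $x\in A_k$.

For $x\in A_k$, the density $q=p(\cdot|x)$ satisfies \eqref{close} with $N=\emptyset$.
Part (i) gives $|t_x-t|\le u$, and part (ii) gives
$\nu(\CC_P(x)\triangle\CC_P(x_k))\le C\delta^\gamma$. A union bound over $k$ ends the
proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We use two known facts, neither of which needs a bound on the injectivity radius. Let
$\mathsf g$ be the metric of $\M$.

First, there is a metric $\tilde{\mathsf g}$ with
$\mathsf g/2\le\tilde{\mathsf g}\le2\mathsf g$, whose connection differs from that of
$\mathsf g$ by a bounded tensor, and whose curvature has bounded covariant derivatives
of every order (\cite{shi}; see also \cite[Theorem 1.12]{cfg}).

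Second, let $\Phi_y:\mathbb R^\ell\to\M$ be the exponential map of $\tilde{\mathsf g}$
at $y$, in an orthonormal frame. There is $r_1\in(0,1]$ such that, on $\{|v|<r_1\}$,
the map $\Phi_y$ is a local diffeomorphism and the metric $\Phi_y^*\tilde{\mathsf g}$
is uniformly elliptic with bounded derivatives of every order, uniformly in $y$
\cite{eich}. The map $\Phi_y$ need not be injective.

\begin{lemma}\label{cut}
For every nonempty $S\subset\M$ and $r\in(0,1]$ there is a smooth
$\chi=\chi_{S,r}:\M\to[0,1]$, equal to $1$ on $S$ and supported in $S^r$, such that
$|\partial^j(\chi\circ\Phi_y)|\le C(j)r^{-j}$ on $\{|v|<r_1\}$ for all $y$ and $j$. In
particular $|\nabla\chi|\le C/r$ and $|\nabla^2\chi|\le C/r^2$.
\end{lemma}

\begin{proof}
We use the convolution of Greene and Wu \cite{gw}. Let $\varphi$ be a smooth radial
probability density supported in the unit ball of $\mathbb R^\ell$. For a small
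constant $a\le1/8$, put
\[
\chi(z)=\int\I_{S^{r/2}}(\Phi_z(arv))\,\varphi(v)\,dv .
\]
Then $\chi=1$ on $S$ and $\chi=0$ outside $S^{3r/4}$.

Fix $y$. Let $\Psi(v,\cdot)$ be the inverse of the exponential map of
$\Phi_y^*\tilde{\mathsf g}$ at $v$, written in the Gram--Schmidt frame. By the geodesic
equation and the inverse function theorem, $\Psi$ is defined on a fixed neighborhood of
$(0,0)$, with derivatives bounded uniformly in $y$. Since $\Phi_y$ is a local isometry,
for $v$ near $0$ we have
\[
\chi(\Phi_y(v))=(ar)^{-\ell}\int\I_{S^{r/2}}(\Phi_y(v'))\,
\varphi\Big(\frac{\Psi(v,v')}{ar}\Big)\,|\det\partial_{v'}\Psi(v,v')|\,dv' .
\]
Differentiation at $v=0$ bounds the $j$-th $\tilde{\mathsf g}$-covariant derivative of
$\chi$ at $y$ by $C(j)r^{-j}$. As $y$ is arbitrary, the stated bounds follow from the
two facts above.
\end{proof}

The next lemma replaces local coordinates.

\begin{lemma}\label{coord}
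For every $y\in\M$ and $h\in(0,1]$ there are an open set $U\subset B(y,h)$ with
$\nu(U)\ge cV(y,h)$ and a smooth proper map $\sigma:U\to(0,1)$ such that
\[
|\nabla\sigma|\le C/h,\qquad|\nabla^2\sigma|\le C/h^2,\qquad
\nu(\sigma\le s)=s\,\nu(U)\quad(0<s<1).
\]
\end{lemma}

\begin{proof}
Let $F=\chi_{\{y\},r_1h/4}$. Its support lies in $\Phi_y(\{|v|\le r_1h/2\})$. As $y$
and $h$ vary, the functions $v\mapsto F(\Phi_y(r_1hv/2))$ are bounded in
$\mathcal C^{\ell+1}(\{|v|<2\})$. So their closure in
$\mathcal C^\ell(\{|v|\le3/2\})$ is compact. By Sard's theorem, each function in the
closure has, on $\{|v|\le1\}$, a regular value in $(1/4,3/4)$. For all
$\mathcal C^1$-close functions, the gradient is then bounded below on the preimage in
$\{|v|\le1\}$ of a fixed interval around that value. A finite subcover yields a
constant $\eta>0$ and, for each $(y,h)$, an open interval $I\subset(1/4,3/4)$ of length
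$\eta$ such that
\[
|\nabla F|\ge\eta/h\quad\text{on }U:=F^{-1}(I).
\]

The function $F$ takes the values $0$ and $1$, so at some point it equals the midpoint
of $I$. Since $|\nabla F|\le C/h$, a ball of radius $ch$ around that point lies in $U$.
By \eqref{bg}, $\nu(U)\ge cV(y,h)$.

By the coarea formula, the image of $\nu$ under $F$ has on $I$ the density
$\beta(s)=\int_{\{F=s\}}|\nabla F|^{-1}$. This is the flux of
$\nabla F/|\nabla F|^2$ through the compact hypersurface $\{F=s\}$. The divergence
theorem gives
\[
\beta'(s)=\int_{\{F=s\}}\operatorname{div}\Big(\frac{\nabla F}{|\nabla F|^2}\Big)\,|\nabla F|^{-1}.
\]
The divergence is bounded by $C|\nabla^2F|/|\nabla F|^2\le C$. So $|\beta'|\le C\beta$,
and hence $\beta\asymp\nu(U)$ on $I$. The distribution function
$\Gamma(s)=\nu(U)^{-1}\int_{\inf I}^s\beta$ is thus a diffeomorphism of $I$ onto
$(0,1)$ with $\Gamma'+|\Gamma''|\le C$. Take $\sigma=\Gamma\circ F$. It is proper
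because $F$ has compact support.
\end{proof}

Fix a point $o\in\M$.

\begin{proposition}\label{test}
For every $K\ge1$ there are $e_0,c>0$ and constants in H2 to H5 with the following
property. Let $S_1,S_2,\dots$ be finitely or countably many nonempty bounded open sets,
at distance at least $2$ from $o$ and from each other. Let $0<e_m\le e_0$ and
$\sum_mK_m\le K$, and suppose that
\begin{equation}\label{frost}
\nu(S_m^r)\le K_mr^{2\gamma}\qquad(\sqrt{e_m}\le r\le1).
\end{equation}
Then there is a probability measure $\Pi$ on $\mathcal P$ such that
\[
\int\PP\big(\LL_n\ge c\,\nu(S_m)\big)\,d\Pi(P)\ge c
\]
for every $\CC_n$ and every pair $(m,n)$ that satisfies
\begin{equation}\label{blind}
n\,e_m^{d+2}\,V(y,\sqrt{e_m})\le K\quad\text{for all }y\in S_m .
\end{equation}
\end{proposition}

\begin{proof}
We let $X$ be uniform. We build a function with level $1$ and normalize it at the end.
Constants may depend on $K$.

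\emph{Step 1: a fixed part inside $B(o,1)$.}
Choose two disjoint coordinate balls in $B(o,1)$. Let $g_-\not\equiv0$ be smooth and
supported in the first, with $0\le g_-\le1/2$. Put
\[
\mu_-=\int g_-,\qquad \mu_+=\mu_-\frac{1-\alpha}{\alpha},\qquad
\mu=\min(\mu_-,\mu_+),\qquad t=\frac1{\mu_-+\mu_+}.
\]
In the second ball take a compactly supported $\mathcal C^2$ function $g_0\ge0$ with
$\max g_0>2$, such that in the coordinate $v$:
\begin{itemize}
\item $g_0=1+|v-v_+|^{\ell/\gamma}$ near a point $v_+$;
\item $g_0=1-|v-v_-|^{\ell/\gamma}$ near a point $v_-$;
\item $\nabla g_0\ne0$ at all other points where $g_0=1$.
\end{itemize}
A sum of two radial functions will do, because $\ell/\gamma\ge2$. After shrinking it by
a dilation, $\int g_0\le\mu/2$. The set $\{g_0=1\}$ is null, and for small $u$ and both
signs,
\begin{equation}\label{core}
\nu(0<\pm(g_0-1)<u)\asymp u^\gamma .
\end{equation}
Let $g_+\ge0$ be smooth, nonzero, and supported in $\{g_0>2\}$. Choose $r_0\le1/2$ with
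$2Kr_0^{2\gamma}\le\mu/2$, and put $e_0=r_0^2/16$.

\emph{Step 2: a plateau over $S_m$.}
In this step and the next, write $S=S_m$, $e=e_m$ and $h=\sqrt e$. Let $J$ be the
largest integer with $2^Jh\le r_0$. Define
\[
\chi_i=\chi_{S^{2^{i-1}h},\,2^{i-1}h},\qquad
q=(1-e)\,\frac{\sum_{i=1}^J4^i\chi_i}{\sum_{i=1}^J4^i}.
\]
Then $0\le q\le1-e$, with $q=1-e$ on $S^h$, and $q$ is supported in $S^{r_0}$. The
support of $\chi_i$ lies in the open set $S^{2^ih}$, where all later cutoffs equal $1$.
So at each point at most one $\chi_i$ has nonzero derivatives. It follows that
$|\nabla q|+|\nabla^2q|\le C/r_0^2$.

Outside $S^{2^ih}$ we have $\chi_i=0$, and hence
$1-q\ge\frac34\,4^{i-J}\ge\frac34(2^ih)^2$. Therefore
$1-q\ge\max\{e,\rho(\cdot,S)^2/9\}$ wherever $q>0$. For $u\le1/9$, the set $\{1-q<u\}$
is empty if $u\le e$, and is contained in $S^{3\sqrt u}$ otherwise. By \eqref{frost},
\begin{equation}\label{plat}
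\nu(1-q<u)\le9K_mu^\gamma\qquad(u\le1/9).
\end{equation}

\emph{Step 3: sliding bumps.}
Let $\{y_j\}$ be a maximal $2h$-separated subset of $S$. Let $U_j\subset B(y_j,h)$ and
$\sigma_j$ be given by Lemma \ref{coord}. The sets $U_j$ are disjoint and lie in $S^h$.
The balls $B(y_j,2h)$ cover $S$, so $U=\bigcup_jU_j$ satisfies
\begin{equation}\label{tiles}
c\,\nu(S)\le\nu(U)\le K_me^\gamma .
\end{equation}
Partition $[0,1]^d$ into cubes $Q$ of side $1/\lceil1/e\rceil$. Let
$\psi_Q:[0,1]^d\to[0,1]$ be $(C/e)$-Lipschitz, supported in the interior of $Q$, and
equal to $1$ on the concentric cube $Q'$ of half the side. Fix a smooth
$H:\mathbb R\to[0,2]$, supported in $(0,1/2)$, such that $H>1$ on $(1/8,3/8)$, $H<1$
outside $[1/8,3/8]$, and $H'\neq0$ at $1/8$ and $3/8$. Given bits
$\omega_{m,j,Q}\in\{0,1\}$, put
\[
\theta_j(x)=\tfrac12\sum_Q\omega_{m,j,Q}\,\psi_Q(x),\qquad
f_m=q+e\sum_j\I_{U_j}\,H(\sigma_j-\theta_j(x)).
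\]
Since $\sigma_j$ is proper and $0\le\theta_j\le1/2$, the function $f_m$ is smooth on
$\M$. Since $e=h^2$, its gradient and Hessian are bounded by $C$. It is also
$C$-Lipschitz in $x$.

On $U_j$ we have $f_m-1=e\,(H(\sigma_j-\theta_j)-1)$, and $\sigma_j$ is uniformly
distributed. Hence \emph{the distribution of $f_m$ under $\nu$ depends neither on $x$
nor on $\omega$}. Moreover, by \eqref{tiles},
\begin{equation}\label{bump}
\nu(U\cap\{|f_m-1|<u\})\le\nu(U)\min(1,Cu/e)\le C\nu(U)(u/e)^\gamma\le CK_mu^\gamma .
\end{equation}

\emph{Step 4: the distributions.}
The supports of $g_0$, $g_-$ and the $f_m$ are disjoint and locally finite. Also
$\int(g_0+\sum_mf_m)\le\mu/2+2Kr_0^{2\gamma}\le\mu$. So we can choose $a_-\in[0,1]$ and
$a_+\in[0,C]$ such that
\[
g=g_0+a_-g_-+a_+g_++\sum_mf_m
\]
has integral $\mu_-$ over $\{g<1\}$ and $\mu_+$ over $\{g\ge1\}$. By Step 3, $a_-$ and
$a_+$ do not depend on $(x,\omega)$. Then $p_\omega(\cdot|x)=tg$ is a density, and its
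oracle level is $t$ for every $x$.

Hypotheses H3 and H5 hold by Step 3. For $u\le1/9$, the set $\{|g-1|<u\}$ avoids the
supports of $g_\pm$. So H4 follows from \eqref{core}, \eqref{plat}, \eqref{bump} and
$\sum K_m\le K$. None of the constants depends on the sets $S_m$ or on the $e_m$. Let
$\Pi$ be the law of $P_\omega$ when the bits are independent and fair.

\emph{Step 5: testing.}
Fix $(m,n)$ satisfying \eqref{blind}, and return to the notation of Step 3. Let
$\omega,\omega'$ differ only in the bit $(m,j,Q)$. The two conditional densities differ
only on $Q\times U_j$. There they are at least $t/2$ and differ by at most $2te$. So
their Kullback--Leibler divergence is at most $8te^2\nu(U_j)$ for $x\in Q$, and is zero
otherwise. The divergence between the two laws of $\aleph_n$ is therefore at most
\[
8t(1+ne^d)\,e^2\,\nu(U_j)\le C ,
\]
and the same bound holds conditionally on any value of $X_1$.

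For $x\in Q'$, the two oracle sets meet $U_j$ in $\sigma_j^{-1}([1/8,3/8])$ and
$\sigma_j^{-1}([5/8,7/8])$. So the two errors of $\CC_n(x)$ inside $U_j$ have volumes
that add up to at least $\nu(U_j)/2$. Two laws with divergence at most $C$ satisfy
$\int\min(dP,dP')\ge\frac12\exp(-C)$ \cite[Lemma 2.6]{tsy}. Put
\[
\mathcal E(x)=\nu\big(U\cap(\CC_n(x)\triangle\CC_P(x))\big).
\]
Averaging over $\omega$ and summing over $j$, we find that $\mathcal E(x)$ has mean at
least $c\nu(U)$ under the mixture, with or without conditioning on $X_1=x$.

The cubes $Q'$ have total measure $2^{-d}$. Hence $\mathcal E(X_1)$ and
$\int\mathcal E(x)dx$ both have mean at least $c\nu(U)$. Both are at most $\nu(U)$, so
each is at least $c\nu(U)/2$ with probability at least $c/2$. Finally
$\LL_n^{\max}\ge\mathcal E(X_1)$ and $\LL_n^{\rm av}\ge\frac t2\int\mathcal E(x)dx$,
and \eqref{tiles} completes the proof.
\end{proof}

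It remains to find sets that satisfy \eqref{frost} and \eqref{blind}.

\begin{lemma}\label{select}
Let $0<e<\epsilon_n^*$ and $\eta\in(0,1]$. Put $h=\sqrt e$, $D=D_n^{V^*}(e)$ and
$\kappa=\min\{1,(ne^{d+2+\ell/2})^{-1}\}$. Then $V(y,1)\le C\kappa$ on $D$, and there
is a bounded open set $S\subset D^1$ such that $ne^{d+2}V(\cdot,h)\le1$ on $S$ and
\[
\nu(S)\ge c\eta e^\gamma,\qquad \nu(S^r)\le C(\eta+\kappa)r^{2\gamma}\quad(h\le r\le1).
\]
The constants depend only on $\ell$ and $\Lambda$.
\end{lemma}

\begin{proof}
We have $\nu(D)\ge e^\gamma$. By the definition of $V^*$, the bound
$ne^{d+2}V(\cdot,h)\le1$ holds on all of $D^1$. For $y\in D$ and $h\le r\le1$,
\eqref{bg} gives $V(y,r)\le C\kappa r^\ell\le C\kappa r^{2\gamma}$.

Suppose first that $V(y,1)\ge\eta e^\gamma/2$ for some $y\in D$. Take $S=B(y,R)$, where
$R\le1$ and $V(y,R)=\eta e^\gamma/2$. Then
\[
\nu(S^r)\le V(y,2R)+V(y,2r)\le C(\eta h^{2\gamma}+\kappa r^{2\gamma}).
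\]

Otherwise, let $z_1,z_2,\dots$ be a maximal $2$-separated subset of $D$. The balls
$B(z_i,1)$ are disjoint and each has volume less than $\eta e^\gamma/2$. The doubled
balls cover $D$, so $\sum_iV(z_i,1)\ge c'e^\gamma$ for a constant $c'\le1$. Let $S$ be
the shortest initial union of these unit balls with volume at least
$c'\eta e^\gamma/2$. Then $\nu(S)\le\eta e^\gamma$, and
$\nu(S^1)\le C\nu(S)\le C\eta h^{2\gamma}$ by \eqref{bg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We apply Proposition \ref{test} with $K$ large enough for the geometric constants that
appear below. These do not depend on $e_0$. For each $n$ let
$e=\min(\epsilon_n^*/2,e_0)$, so that $e\ge c\epsilon_n^*$. Let $D$ and $\kappa$ be as
in Lemma \ref{select}.

(a) If $D$ does not meet $B(o,3)$, use the single set given by Lemma \ref{select} with
$\eta=1$. If $D$ meets $B(o,3)$, then $ne^{d+2+\ell/2}\le C$ by \eqref{vol}. In that
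case \eqref{blind} holds at every point of $\M$, by \eqref{bg}. Fix $o'$ with
$\rho(o,o')=3$, and use the ball $S=B(o',R)$ of volume $e^\gamma$. For large $n$ we
have $R\le1$, and $\nu(S^r)\le C(e^\gamma+r^\ell)$ gives \eqref{frost}. In both cases
$\nu(S)\ge c(\epsilon_n^*)^\gamma$.

(b) Along a subsequence $\kappa\to0$. Since $V(\cdot,1)\le C\kappa$ on $D$, the sets
$D$ then leave every bounded set. So we can choose $n_1<n_2<\cdots$ inductively such
that, at $n=n_m$:
\begin{itemize}
\item $\kappa\le2^{-m}$ and $a_n\le4^{-m}(\epsilon_n^*)^\gamma$;
\item $D$ is at distance at least $3$ from $o$ and from $S_1,\dots,S_{m-1}$.
\end{itemize}
Let $e_m=e$, and let $S_m$ be given by Lemma \ref{select} with $\eta=2^{-m}$. Then
\eqref{frost} holds with $K_m=C2^{-m}$, and
$\nu(S_m)\ge c2^{-m}(\epsilon_{n_m}^*)^\gamma$. Proposition \ref{test} gives
$\int\PP(\LL_{n_m}>a_{n_m})\,d\Pi\ge c$ for all large $m$. As in \cite{agk}, Fatou's
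lemma yields $\int\limsup_m\PP(\LL_{n_m}>a_{n_m})\,d\Pi\ge c$. So some $P$ has the
required property.
\end{proof}

\subsection{Proofs of Corollary \ref{dich} and Theorem \ref{surf}}

\begin{proof}[Proof of Corollary \ref{dich}]
By \eqref{vol}, for $\epsilon\le1$,
\begin{equation}\label{sand}
T(c/n)\le\nu(D_n^{V^*}(\epsilon))\le\nu(D_n^V(\epsilon))
\le T\big(Cn^{-1}\epsilon^{-d-2-\ell/2}\big).
\end{equation}
(i) If $T$ is finite somewhere, then $T(v)\to0$ as $v\to0$, by continuity of $\nu$ from
above. So $\epsilon_n\to0$ and Theorem \ref{upper} applies. If $T\equiv\infty$, then
$\epsilon_n^*=1$. Apply Theorem \ref{lower}(a), and Theorem \ref{lower}(b) with the
loss $\LL_n^{\rm av}$ and the sequence $\sqrt{a_n}$.

(ii) If $T(v)=O(v^\theta)$, then \eqref{sand} gives $\epsilon_n\le n^{-b}$ for a small
$b>0$ and large $n$, and Theorem \ref{upper} applies. Conversely, if $n^{-a}$ is
attainable, Theorem \ref{lower}(a) gives $(\epsilon_n^*)^\gamma\le Cn^{-a}$. Taking
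$\epsilon=2\epsilon_n^*$ in \eqref{sand}, we get
$T(c/n)\le(2\epsilon_n^*)^\gamma\le Cn^{-a}$.
\end{proof}

\begin{lemma}\label{area}
Under H0 with $\ell=2$, we have $V(y,r)\ge c\,r\min\{r,V(y,1)\}$ for all $y$ and all
$r\le1$.
\end{lemma}

\begin{proof}
Passing to the orientation cover changes the areas of balls by a factor of at most $2$,
so we assume that $\M$ is orientable. Choose $s_0\le1$ with $\Lambda s_0^2\le1/2$ and
$\Lambda\sup_yV(y,s_0)<\pi$. By \eqref{bg} it suffices to treat $r<s_0$. If the
injectivity radius at $y$ is at least $r/2$, then $V(y,r)\ge cr^2$ by G\"unther's
inequality.

Otherwise, Klingenberg's lemma gives a simple geodesic loop at $y$ inside $B(y,r/2)$.
By Gauss--Bonnet, a disc bounded by this loop has total curvature at least $\pi$, so it
cannot lie in $B(y,s_0)$. Hence, for $r/2\le s\le s_0$, the ball $B(y,s)$ is not a
disc, and its Euler characteristic $\operatorname{eul}(s)$ is at most $0$.

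Let $\operatorname{len}(s)=\partial_sV(y,s)$ be the length of $\partial B(y,s)$. The
Fiala--Hartman inequality \cite[(2.8)]{bc} states that, for $a<b$,
\[
\operatorname{len}(b)-\operatorname{len}(a)\le
2\pi(b-a)\sup_{a\le s\le b}\operatorname{eul}(s)-\int_a^b\int_{B(y,s)}\sec\,d\nu\,ds .
\]
Choose $a\in[r/2,r]$ with $\operatorname{len}(a)\le2V(y,r)/r$. For $r<b\le s_0$ we get
$\operatorname{len}(b)\le2V(y,r)/r+\Lambda s_0V(y,s_0)$. Integration in $b$ gives
$V(y,s_0)\le3V(y,r)/r+V(y,s_0)/2$. Thus $V(y,r)\ge rV(y,s_0)/6\ge crV(y,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{surf}]
By Lemma \ref{area} and \eqref{vol}, both $V$ and $V^*$ are comparable to
$W(y,r)=\min\{r^2,rV(y,1)\}$. The set $D_n^W(\epsilon)$ is all of $\M$ if
$\epsilon\le n^{-1/(d+3)}$. Otherwise it is
$\{y:V(y,1)\le n^{-1}\epsilon^{-d-5/2}\}$. The first claim now follows from
\eqref{stab}.

Let $\M$ be collapsed, and let $C\ge1$ be such that $V(z,1)\le CV(y,1)$ for
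$z\in B(y,1)$. For small $v$, continuity gives a point $y$ with $V(y,1)=v/C$. Then
$V(\cdot,1)\le v$ on $B(y,1)$, so $T(v)\ge v/C$. This gives
$\tau_n\ge cn^{-1/(d+5/2+\gamma)}$. Hence $\delta_n=2\epsilon_n$ for large $n$, and
Theorems \ref{upper} and \ref{lower}(a) match. If $T(v)\asymp v^\theta$, then
$\tau_n\asymp n^{-1/(d+5/2+\gamma/\theta)}$, which gives the last claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{agk} A. Antos, L. Gy\"orfi, M. Kohler. Lower bounds on the rate of convergence
of nonparametric regression estimates. \emph{J. Statist. Plann. Inference} 83 (2000).
\bibitem{at} J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers.
\emph{Ann. Statist.} 35 (2007).
\bibitem{bc} P. B\'erard, P. Castillon. Inverse spectral positivity for surfaces.
\emph{Rev. Mat. Iberoam.} 30 (2014). arXiv:1111.5928.
\bibitem{bk} K. Bertin, N. Klutchnikoff. A minimax theory for pointwise density
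estimation on geometrically complex domains. arXiv:2611.38359 (2026).
\bibitem{bolon} D. Bol\'on, R. M. Crujeiras, A. Rodr\'iguez-Casal. Granulometric
smoothing on manifolds. arXiv:2407.07559 (2024).
\bibitem{cfg} J. Cheeger, K. Fukaya, M. Gromov. Nilpotent structures and invariant
metrics on collapsed manifolds. \emph{J. Amer. Math. Soc.} 5 (1992).
\bibitem{cfm} A. Cholaquidis, R. Fraiman, L. Moreno. Level set and density estimation
on manifolds. \emph{J. Multivariate Anal.} 189 (2022).
\bibitem{cgm} A. Cholaquidis, F. Gamboa, L. Moreno. Conformal inference for regression
on Riemannian manifolds. arXiv:2310.08209.
\bibitem{cgkpp} G. Cleanthous, A. Georgiadis, G. Kerkyacharian, P. Petrushev,
D. Picard. Kernel and wavelet density estimators on manifolds and more general metric
spaces. \emph{Bernoulli} 26 (2020).
\bibitem{eich} J. Eichhorn. The boundedness of connection coefficients and their
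derivatives. \emph{Math. Nachr.} 152 (1991).
\bibitem{gkm} S. Gadat, T. Klein, C. Marteau. Classification in general finite
dimensional spaces with the $k$-nearest neighbor rule. \emph{Ann. Statist.} 44 (2016).
\bibitem{gw} R. Greene, H. Wu. $C^\infty$ approximations of convex, subharmonic, and
plurisubharmonic functions. \emph{Ann. Sci. \'Ecole Norm. Sup.} 12 (1979).
\bibitem{grig} A. Grigor'yan. \emph{Heat Kernel and Analysis on Manifolds}. AMS, 2009.
\bibitem{izbicki} R. Izbicki, G. Shimizu, R. Stern. CD-split and HPD-split: efficient
conformal regions in high dimensions. \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{jiang} H. Jiang. Density level set estimation on manifolds with DBSCAN.
arXiv:1703.03503 (2017).
\bibitem{kr} T. Klein, E. Rio. Concentration around the mean for maxima of empirical
processes. \emph{Ann. Probab.} 33 (2005).
\bibitem{lw} J. Lei, L. Wasserman. Distribution-free prediction bands for
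non-parametric regression. \emph{J. R. Stat. Soc. B} 76 (2014).
\bibitem{ly} P. Li, S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator.
\emph{Acta Math.} 156 (1986).
\bibitem{ohn} I. Ohn. Coverage and shape of conformal highest-density sets: a minimax
theory. arXiv:2611.11909 (2026).
\bibitem{petersen} P. Petersen. \emph{Riemannian Geometry}, 3rd ed. Springer, 2016.
\bibitem{rv} P. Rigollet, R. Vert. Optimal rates for plug-in estimators of density
level sets. \emph{Bernoulli} 15 (2009).
\bibitem{shi} W.-X. Shi. Deforming the metric on complete Riemannian manifolds.
\emph{J. Differential Geom.} 30 (1989).
\bibitem{tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer,
2009.
\bibitem{vovk} V. Vovk, A. Gammerman, G. Shafer. \emph{Algorithmic Learning in a Random
World}. Springer, 2005.
\end{thebibliography}

\end{document}
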